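\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wideband Signal Acquisition Beyond Linear Measurements:\\ Noise Folding vs.\ Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A compressive sensing (CS) receiver loses $3$dB of signal-to-noise ratio (SNR) per octave of subsampling, and so does every receiver that takes linear measurements. This paper determines how much of the loss remains when linearity is dropped. We consider an arbitrary nonlinear, adaptive sensor that is exposed to $B$ Nyquist samples of a Fourier-sparse signal in white Gaussian noise, holds $S$ bits of state, and sends $M$ bits to a processing center that may reply. Once $M$ is slightly larger than what is needed to describe the signal, the best worst-case noise figure is
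$$\min\{B/M,\ \sqrt{B/S}\}$$
up to logarithmic factors. On the negative side, no nonlinearity escapes the $3$dB law while $S$ is below roughly $M^2/B$. On the positive side, with $S=M$ the loss is $1.5$dB per octave. This slope is optimal, and it is attained without feedback in nearly linear time. Dynamic range raises the required number of bits but not the noise figure. We also show that the square-root law of noncoherent integration is optimal among all finite-memory tone detectors.
\end{abstract}

\section{Introduction}

A wideband receiver must monitor far more spectrum than it can afford to record. CS addresses this by taking few linear measurements of a signal that occupies little of the band. Davenport, Laska, Treichler, and Baraniuk~\cite{DLTB} identified the price: subsampling by a factor $\rho$ folds noise from the whole band onto the signal and reduces the recovered SNR by a factor of about $\rho$. Neither better linear measurements~\cite{CD} nor adaptive ones~\cite{ACD} remove this loss.

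These results leave the designer's question open. The real constraints are a small sensor and a slow data link, and nothing requires a small sensor to be linear. It may square, threshold, sweep, retune, or stay silent until something happens. Is noise folding a cost of linearity, or a cost of being small?

In this paper we answer this question up to logarithmic factors. We restrict only the number of bits that the sensor remembers and the number that it sends. We prove a lower bound on the noise figure of every such sensor, and we construct receivers that match it for all sparse signals. The resulting law has two branches. If the weak components must be found at the processing center, the loss is $3$dB per octave of data rate. If they are found at the sensor, the loss is $1.5$dB per octave of memory. No combination does substantially better than the better of the two. In particular, when memory and data rate are both reduced by $\rho$, half of the noise-folding loss in dB is due to linearity and the other half is unavoidable.

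Section~\ref{sec:model} gives the model and the main theorem, and Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:lower} establishes the lower bound and Section~\ref{sec:upper} the matching receivers. Section~\ref{sec:fast} describes a fast receiver without feedback. Section~\ref{sec:rules} draws design rules, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the Appendix.

\section{Receiver Model and Main Result}
\label{sec:model}

We use the signal model of~\cite{DLTB} at complex baseband. Let $B$ be a power of two and let $\Psi$ be the unitary matrix with entries $B^{-1/2}e^{2\pi\ii kt/B}$, $0\le t,k<B$. The Nyquist samples at the antenna are
$$z=x+n,\qquad x=\Psi\alpha,$$
where the $n_t$ are independent circular complex Gaussians with $\E|n_t|^2=1$. The spectrum lies in
$$\Sigma=\{\alpha\in\C^B:\ |\mathrm{supp}(\alpha)|\le W,\ \norm{\alpha}^2\le WD\},\qquad 1\le W\le B/2,\quad D\ge1.$$
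Here $D$ is the largest in-band input SNR that must be handled. It is our measure of dynamic range.

An \emph{$(S,M)$-receiver} consists of a sensor and a processing center, which share a random seed independent of $z$.
\begin{itemize}
\item \emph{Memory.} The sensor has a state in $\{0,1\}^S$ and is shown $z_0,z_1,\ldots,z_{B-1}$ in order.
\item \emph{Data link.} At each time the sensor updates its state and appends a possibly empty string to a binary message. The message never exceeds $M$ bits. The center estimates $\alpha$ from the final message and the seed; it is not told when the bits were sent.
\item \emph{Processing.} The new state and the appended string are arbitrary measurable functions of $t$, $z_t$, the old state, the seed, and the message so far. Dependence on the message models free feedback from the center. A receiver without this dependence is \emph{open-loop}.
\end{itemize}
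Like the analog mixer of a CS receiver, the sensor is exposed to the entire waveform. We limit only what it keeps and what it sends. The \emph{noise figure} of a receiver is the worst-case ratio of input SNR to recovered SNR,
$$\NF=\sup_{\alpha\in\Sigma}\frac{\E\norm{\widehat\alpha-\alpha}^2}{W}.$$
Throughout, $c$ and $C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

\begin{thm}\label{thm:main}
Let $1\le S,M\le B$, and set
$$\lambda=\ln\frac{4B}{\min\{W,S\}},\qquad M_0=CW\lambda(\lambda+\ln D).$$
\begin{enumerate}
\item[(a)] Every $(S,M)$-receiver has
$$\NF\ge c\min\Big\{D,\ \frac BM,\ \sqrt{\frac{B/S}{\ln(2B/S)}}\Big\}.$$
\item[(b)] If $S\ge C\lambda^2$ and $M\ge M_0$, then some $(S,M)$-receiver has
$$\NF\le C\min\Big\{D,\ \lambda^2\frac BM,\ \lambda^3\sqrt{\frac BS}\Big\}.$$
If also $S\ge M_0$, this receiver can be taken to be open-loop.
\end{enumerate}
\end{thm}

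The term $D$ corresponds to the estimate $\widehat\alpha=0$. The logarithm $\lambda$ involves only ratios. It does not grow when the observation window is lengthened with $W/B$ and $S/B$ held fixed.

\section{Background}
\label{sec:back}

\subsection{Earlier work}

For $m$ nonadaptive linear measurements, noise figures of order $B/m$, up to logarithms, were obtained in~\cite{DLTB,AE} and shown to be necessary in~\cite{CD}. Arias-Castro, Cand\`es, and Davenport~\cite{ACD} proved a lower bound of order $B/m$ for adaptive linear measurements. It applies to signal noise once the measurement vectors are orthonormalized; see also~\cite{PW}. These are the closest converses that we know, and they do not cover nonlinear sensors.

It is classical that averaging powers instead of amplitudes improves sensitivity only as the square root of the number of averages. Examples are the radiometer~\cite{Dicke}, the energy detector~\cite{Urk}, and semicoherent searches for periodic gravitational waves~\cite{BC}. These are analyses of particular detectors. We know of no earlier proof that limited memory forces this law, or that the law can be attained when reconstructing an arbitrary sparse signal.

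Communication and memory lower bounds for inference from independent, identically distributed samples were developed in~\cite{Shamir,BGMNW,DS,BHO}, and recently in~\cite{GHPS,PGVSV}. Our converse adapts that approach to a single record whose mean varies coherently in time. Cutting a stream into individually uninformative blocks follows Dagan and Shamir~\cite{DS}. Truncated Gaussian likelihood ratios appear in~\cite{BGMNW,DS}, and sub-Gaussian bounds on the information per bit appear in~\cite{BHO}. The passage from testing to squared error follows~\cite{ACD}.

Our receivers use the weighted majority algorithm~\cite{LW} and wavelet packets~\cite{Daub,CW}. Searching a band by a hierarchy of energy measurements has been used for channel sensing, for example in~\cite{Quick}.

\subsection{Standard facts}

Let $\G=\mathbb Z+\ii\mathbb Z$. We use three facts.
\begin{enumerate}
\item[(F1)] If $\xi$ is a standard real Gaussian vector and $f$ is real, $\kappa$-Lipschitz, and has $\E f(\xi)=0$, then $\E e^{sf(\xi)}\le e^{s^2\kappa^2/2}$ for all $s$~\cite[Theorem 5.5]{BLM}.
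\item[(F2)] At most $(C(1+r/\delta))^{2m}$ points of $(\delta\G)^m$ have squared norm at most $mr^2$. This follows by comparing volumes.
\item[(F3)] If $\alpha$ is $W$-sparse and $\widehat\alpha$ keeps the $W$ largest entries of $\alpha+v$, then $\norm{\widehat\alpha-\alpha}\le2\max_{|\Lambda|\le2W}\norm{v|_\Lambda}$. Indeed, on the union of the two supports, $\widehat\alpha$ is at least as close to $\alpha+v$ as $\alpha$ is.
\end{enumerate}

\section{Impact of White Noise on Arbitrary Receivers}
\label{sec:lower}

In this section we strengthen the sensor by letting it read the same record $p\ge1$ times, keeping its state between passes. The key step is that a weak tone, added at a typical frequency, barely changes the distribution of the message. We write $\TV$ for total variation distance and $e_k$ for the standard basis vectors.

\begin{lemma}\label{lem:tv}
Fix a $p$-pass $(S,M)$-receiver, its seed, and any $\alpha\in\C^B$. Let $P_*$ and $P_k$ be the laws of the message when the spectrum is $\alpha$ and $\alpha+\mu e_k$, respectively, where $\mu>0$. For every integer $T$ with $100\mu^2\le T\le B$,
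\begin{equation}\label{eq:tv}
\frac1B\sum_{k}\TV(P_*,P_k)\le\sqrt{\frac{5\mu^2(M+pTS)}{B}}+Te^{-T/(200\mu^2)}.
\end{equation}
\end{lemma}

In words, the tone is invisible within any one of $T\approx\mu^2$ time blocks, so evidence must be carried between blocks. The link carries $M$ bits and the memory carries $pTS$. Each bit is worth about $\mu^2/B$.

\begin{thm}\label{thm:lower}
Let $\rho=B/(pS)\ge1$. Every $p$-pass $(S,M)$-receiver has
$\NF\ge c\min\{D,\ B/M,\ \sqrt{\rho/\ln(2\rho)}\}$.
\end{thm}

\begin{proof}
Take $\mu^2=10^{-3}\min\{D,B/M,\sqrt{\rho/\ln(2\rho)}\}$ and $T=\lceil\sqrt{\rho\ln(2\rho)}\,\rceil$. Since $\ln(2\rho)\le\rho$, we have $T\le\min\{B,2\rho\}$. Also $T\le2\sqrt{\rho\ln(2\rho)}$ and $T/\mu^2\ge10^3\ln(2\rho)$. Lemma~\ref{lem:tv} therefore applies and gives
\begin{equation}\label{eq:fifth}
\frac1B\sum_k\TV(P_*,P_k)\le\sqrt{0.015}+(2\rho)^{-4}<\frac15 .
\end{equation}

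Choose a set $\Lambda$ of $W-1$ frequencies uniformly, and then $k$ uniformly outside it. Compare the spectra $\mu1_\Lambda$ and $\mu1_{\Lambda\cup\{k\}}$, both of which lie in $\Sigma$. Consider the test that declares $k$ present when $|\widehat\alpha_k|>\mu/2$. Each misclassified coordinate contributes at least $\mu^2/4$ to the squared error.

Given the first spectrum, $k$ is uniform over $B-W+1\ge W$ zero coordinates, so the false-alarm probability is at most $4\NF/\mu^2$. Given the second, $k$ is uniform over $W$ nonzero coordinates, so the miss probability obeys the same bound. On the other hand, $k$ ranges over at least half of all frequencies, so by~\eqref{eq:fifth} the two probabilities sum to at least $1-2/5$. Hence $\NF\ge3\mu^2/40$.
\end{proof}

Taking $p=1$ proves Theorem~\ref{thm:main}(a).

\section{Receivers That Attain the Bound}
\label{sec:upper}

A bank of energy detectors suggests the exponent $1/2$, but it does not acquire the signal. Neighboring tones can combine into short pulses that a sweep would miss. Strong components must be measured to the same absolute accuracy as weak ones. Moreover, the sensor may have far fewer than $W$ words of memory. We deal with these difficulties by taking many measurements and reporting only those that the center fails to predict.

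\subsection{Reporting only the surprises}

Let $\cC\subset\C^B$ be a finite set of candidate signals, let $g_1,\ldots,g_N$ be known vectors, and let $\tau\ge2$. The sensor obtains numbers $y_1,\ldots,y_N\in\G$ in order. Every candidate starts with weight one, and step $i$ of the \emph{reporting protocol} is as follows.
\begin{enumerate}
\item Let $\bar y_i$ be the first point of $\G$, in a fixed enumeration, such that the candidates with $|\ip h{g_i}-\bar y_i|\le\tau$ carry more than half of the weight. If there is none, let $\bar y_i=0$.
\item If $|y_i-\bar y_i|\le2\tau$, send nothing and set $\widehat y_i=\bar y_i$.
\item Otherwise report $(i,y_i)$, set $\widehat y_i=y_i$, and halve the weight of each $h$ with $|\ip h{g_i}-y_i|>\tau$.
\end{enumerate}
The reports determine the weights and all the $\widehat y_i$, so with feedback the protocol needs no memory. It always guarantees $|\widehat y_i-y_i|\le2\tau$. Its cost is governed by
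$$Z(h)=\sum_i\big(|y_i-\ip h{g_i}|-\tau+1\big)_+^2 .$$

\begin{lemma}\label{lem:report}
The reports can be encoded sequentially by prefix codes so that the following holds. Whenever $H\ge1$ and $H\ge\ln|\cC|+Z(h)$ for some $h\in\cC$, their total length is at most $CH\ln(\tau+N/H)$.
\end{lemma}

\subsection{Removing the dynamic range}
\label{ssec:layer}

Fix a power of two $K\le B$ and put
$$Q=\frac{4B}{\min\{W,K\}},\qquad\lambda_K=\ln Q,\qquad\delta=Q^{-3},\qquad\tau=4+\sqrt{6\lambda_K}.$$
Take $\cC=\Psi(\Sigma\cap(\delta\G)^B)$. By (F2), $\ln|\cC|\lesssim W(\lambda_K+\ln D)$. Rounding the real and imaginary parts of $\alpha$ toward zero gives $h^*\in\cC$ with $\norm{h^*-x}^2\le2W\delta^2$. Let $\widetilde z$ be $z$ rounded to the nearest point of $(\delta\G)^B$.

\begin{lemma}\label{lem:Z}
Suppose that the $g_i$ are unit vectors chosen independently of $n$, that $\sum_i|\ip v{g_i}|^2\le2Q\norm v^2$ for all $v$, and that $|y_i-\ip{\widetilde z}{g_i}|\le3$ for all $i$. Then $N\le WQ^2$ and $\E Z(h^*)\le W/Q^2$. If the $g_i$ are the standard basis, then also $\Prob(Z(h^*)>5W+4\ln D)\le1/D$.
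\end{lemma}

We call one run of the protocol a \emph{layer} and give it an allowance of
$$M_K=CW\lambda_K(\lambda_K+\ln D)$$
bits. By the two lemmas, the allowance suffices whenever $Z(h^*)\le5W+4\ln D$. A layer that is about to exceed its allowance sends an overflow flag and stops. Random variables below refer to the run without this cutoff. Each item in the message carries a two-bit tag identifying its type.

Both of our receivers begin with the same \emph{first layer}, in which $g_t=e_t$ and $y_t$ is $\widetilde z_t$ rounded to $\G$. Writing $\check x_t=\widehat y_t$, we have
\begin{equation}\label{eq:resid}
|\widetilde z_t-\check x_t|\le3\tau,\qquad|z_t-\check x_t|\le3\tau .
\end{equation}
If this layer overflows, the center outputs zero. This adds at most $WD\cdot D^{-1}=W$ to the expected squared error. Thus the first layer leaves a residual whose size does not depend on $D$.

\subsection{The $3$dB branch}

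\begin{thm}\label{thm:rate}
If $M_0\le M\le B$, there is a receiver that uses no memory, sends at most $M$ bits, and has $\NF\lesssim\lambda^2B/M$.
\end{thm}

\begin{proof}
Run the first layer with $K=B$, so that $\lambda_K\le\lambda$. It uses at most $M_0/2$ bits if the constant in $M_0$ is large enough. Let $m$ be the power of two in $(M/16,M/8]$. Divide time into $m$ equal groups, and use the seed to select one time uniformly from each group, independently.

Put $r=z-\check x$. At each selected time the sensor sends two random signs $s_t,s_t'$ with means $\mathrm{Re}(r_t)/(3\tau)$ and $\mathrm{Im}(r_t)/(3\tau)$. This is possible by~\eqref{eq:resid}. The center sets $\widehat r_t=3\tau(B/m)(s_t+\ii s_t')$ at the selected times and $\widehat r_t=0$ elsewhere.

Given $z$, each entry of $\Psi^*(\widehat r-r)$ is a sum of $m$ independent centered terms of modulus $O(\tau\sqrt B/m)$. By Hoeffding's inequality, $\Psi^*(\check x+\widehat r)=\alpha+v$, where $\Prob(|v_k|^2>u)\le Ce^{-u/a}$ with $a=C\tau^2B/m$. Keep the $W$ largest entries. By (F3), for every $u>0$,
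$$\E\norm{\widehat\alpha-\alpha}^2\lesssim W+Wu+\sum_k\E(|v_k|^2-u)_+\lesssim W+Wu+Bae^{-u/a}.$$
Taking $u=a\ln(B/W)$ completes the proof.
\end{proof}

\subsection{The $1.5$dB branch}

Let $L$ be the smallest power of two with $L\ge\sqrt{BK}$, so that $K\le L\le B$. Let $V$ be the $2L$ multiples of $1/(2L)$ modulo one. For a dyadic interval $I$ of times and $\nu\in V$, define
$$g_{I,\nu}[t]=|I|^{-1/2}e^{2\pi\ii\nu t}\,1_I(t).$$
Measuring against $g_{I,\nu}$ amounts to mixing with a tone and integrating over $I$. The \emph{second layer} uses the following vectors, ordered by the right endpoint of $I$.
\begin{itemize}
\item For each $I$ of length $K$, it uses every $\nu\in V$.
\item For each $I$ with $K<|I|\le L$, it uses $K$ frequencies. We split $V$ into $K$ equal groups and select one frequency uniformly from each. All selections are independent.
\end{itemize}
The sensor is thus a set of randomly tuned spectrum analyzers, $K$ at each resolution. The next lemma says that a sparse signal of large energy must produce large coefficients at some resolution, however its tones are arranged.

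\begin{lemma}\label{lem:geom}
Let $d=\Psi\beta$ with $\beta$ a $2W$-sparse vector, and let $\theta>0$. Write $\phi(u)=|u|^21\{|u|>\theta\}$. Let $\cN(d)$ count all pairs $(I,\nu)$ with $I$ dyadic, $K<|I|\le L$, $\nu\in V$, and $|\ip d{g_{I,\nu}}|>\theta$. Then
$$\tfrac12\norm d^2\le2W\theta^2\frac BL+2\theta^2\cN(d)+\sum_{|I|=K}\sum_{\nu\in V}\phi(\ip d{g_{I,\nu}}).$$
\end{lemma}

\begin{thm}\label{thm:mem}
For each power of two $K\le B$, there is a receiver with $O(K\lambda_K^2)$ bits of memory and $O(M_K)$ bits of output that has $\NF\lesssim\lambda_K^2\sqrt{B/K}$.
\end{thm}

\begin{proof}
\emph{The sensor.} Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_{\nu\in V}|\ip v{g_{I,\nu}}|^2=\frac{2L}{|I|}\norm{v|_I}^2 .
\end{equation}
Summing over lengths, the vectors of both layers together satisfy $\sum_i|\ip v{g_i}|^2\le(1+4L/K)\norm v^2\le2Q\norm v^2$.

Put $r=\widetilde z-\check x$. Since $\ip{\check x}{g_{I,\nu}}$ is determined by the message, the sensor needs only $\ip r{g_{I,\nu}}$. It buffers $r$ on the current interval of length $K$. By~\eqref{eq:resid} this takes $O(K\lambda_K)$ bits, and it supplies all measurements of length $K$.

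For each greater length the sensor keeps $K$ running sums. They are updated, and rounded to $\delta\G$, each time the buffer fills. The accumulated error is at most $\delta L/K\le1$. By~\eqref{eq:resid} and~\eqref{eq:parseval}, the vector of these sums has squared norm $O(\tau^2L)=O(K\tau^2Q)$. By (F2) it fits in $O(K\lambda_K)$ bits. There are $O(\lambda_K)$ lengths, which gives the memory bound. Adding $\ip{\check x}{g_i}$ and rounding to $\G$ yields a number $y_i$ within $3$ of $\ip{\widetilde z}{g_i}$.

\emph{The center.} If only the second layer overflows, the center estimates $x$ by $\check x$. If neither overflows, it uses a minimizer $\widehat h\in\cC$ of
$$\sum_i\big(|\widehat y_i-\ip h{g_i}|-3\tau\big)_+^2,$$
where the sum runs over both layers. It then applies $\Psi^*$ to obtain $\widehat\alpha$.

Let $Z$ be $Z(h^*)$ summed over both layers. By Lemma~\ref{lem:Z}, $\E Z\le W/Q^2$. The objective is at most $Z$ at $h^*$, and hence at $\widehat h$. So $d=\widehat h-h^*$ satisfies $\sum_i(|\ip d{g_i}|-6\tau)_+^2\le4Z$. With $\theta=12\tau$ we have $\phi(u)\le4(|u|-6\tau)_+^2$, and therefore
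\begin{equation}\label{eq:small}
\sum_i\phi(\ip d{g_i})\le16Z,\qquad\norm d^2\le\theta^2B+16Z .
\end{equation}
The second inequality uses the first layer alone.

\emph{The error.} Let $\cD$ consist of the signals $\Psi\beta$ with $\beta\in(\delta\G)^B$ a $2W$-sparse vector and $\norm\beta^2\le2\theta^2B$. By (F2), $\ln|\cD|\lesssim W\lambda_K$. For fixed $d'\in\cD$, let $X(d')$ be the number of selected pairs among those counted by $\cN(d')$. It is a sum of independent indicators with mean $a=K\cN(d')/(2L)$, so $\Prob(X(d')\le a/2)\le e^{-a/8}$. Take a union bound over those $d'$ with $a\ge8\ln(|\cD|Q^2)$. With probability at least $1-Q^{-2}$,
\begin{equation}\label{eq:hit}
\frac K{2L}\cN(d')\le2X(d')+CW\lambda_K\qquad\text{for all }d'\in\cD .
\end{equation}

Suppose that~\eqref{eq:hit} holds and $Z\le W$. Then neither layer overflows. By~\eqref{eq:small}, $d\in\cD$ and $X(d)\le16W/\theta^2\le W$. Hence $\cN(d)\lesssim W\lambda_KL/K$, and Lemma~\ref{lem:geom} gives
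$$\norm d^2\lesssim W\lambda_K\frac BL+W\lambda_K^2\frac LK+W\lesssim W\lambda_K^2\sqrt{B/K}.$$
The same bound holds for $\norm{\widehat h-x}^2$.

The complementary event has probability at most $2Q^{-2}$. Overflow of the first layer has already been accounted for. Otherwise the squared error is $O(\tau^2B+\norm n^2+Z)$, by~\eqref{eq:resid} and~\eqref{eq:small}. Using Cauchy--Schwarz for the term $\norm n^2$, this event contributes $O(\tau^2BQ^{-2}+BQ^{-1}+W)=O(W)$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The zero estimate gives the first term and Theorem~\ref{thm:rate} gives the second. For the third, fix a small absolute constant $\epsilon$ and suppose that $S\ge\lambda^2/\epsilon$. Choose a power of two $K$ with $\epsilon S/\lambda^2\le K<2\epsilon S/\lambda^2$. Then
$$\lambda_K\le\lambda+\ln(\lambda^2/\epsilon)\le(2+\ln(1/\epsilon))\lambda .$$
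If $\epsilon$ is small enough, the receiver of Theorem~\ref{thm:mem} uses at most $S/2$ bits of memory. If the constant in $M_0$ is then large enough, it sends fewer than $M_0/2$ bits. Its noise figure is $O(\lambda^3\sqrt{B/S})$.

Both receivers use feedback only to read past reports. If $S\ge M_0$, the sensor can keep its own copy of them in the unused half of its memory.
\end{proof}

\section{A Fast Open-Loop Receiver}
\label{sec:fast}

The preceding receivers search over exponentially many candidates. When the memory exceeds the sparsity by a polylogarithmic factor, a filter bank attains the same slope. Let $b=\lceil\log_2(2BD)\rceil$.

\begin{thm}\label{thm:fast}
For each power of two $K$ with $W\le K\le B$, there is an open-loop receiver with $S,M\lesssim Kb^6$ and $\NF\lesssim b^3\sqrt{B/K}$. Given its filter coefficients, the sensor and the center together perform $Bb^{O(1)}$ arithmetic operations.
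\end{thm}

The sensor is a binary tree of filters. The root receives $z$. Each node discards an initial part of its input and \emph{passes} the remainder; we say that it \emph{opens} when it starts to pass. Let $h_0,h_1$ be the Daubechies filter pair~\cite{Daub} of length $2A$, with $A=20b^3$. Let $\omega_0,\omega_1,\ldots$ be independent and uniform on $[0,1)$. A node at depth $j$ extends its passed samples $u$ by zero and computes
\begin{equation}\label{eq:filter}
u_a[m]=\sum_{s=0}^{2A-1}h_a[s]\,e^{2\pi\ii\omega_j(2m+s)}\,u[2m+s],\qquad a=0,1.
\end{equation}
Outputs whose window lies inside the passed interval become the input of child $a$. The other outputs whose window meets that interval are stored. There are at most $4A$ of these \emph{edge coefficients}.

Nodes of depth less than $\log_2K$ are always open. Every other node is an energy detector. It accumulates $\sum(|u[m]|^2-1)$ over its input and opens at the first sample that takes this sum above $2\Theta$, where $\Theta=Cb\sqrt{B/K}$. That sample is passed. The tree aborts if more than $6Wb$ detectors open.

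The sensor runs $b$ independent trees. At the end it sends the index, opening times, and edge coefficients of the first tree that did not abort. The center inverts the filter bank with zeros in place of the discarded samples. It keeps the $W$ largest Fourier coefficients and projects onto the ball of radius $\sqrt{WD}$. If all trees abort, it outputs zero.

In words, the receiver loses only the signal energy that an occupied node discards before it opens. An energy detector on at most $B/K$ samples reacts once that energy reaches about $\sqrt{B/K}$.

\section{Using the Results as Design Rules}
\label{sec:rules}

Assume in the first two rules that $D$ is not the smallest term in Theorem~\ref{thm:main}.
\begin{itemize}
\item \emph{Small sensors obey the $3$dB law.} If $M=B/\rho$ and $S\ln(2B/S)\le B/\rho^2$, then every receiver has $\NF\ge c\rho$, whatever its nonlinearity or feedback.
\item \emph{Balanced sensors lose half as much.} Let $S=M=B/\rho\ge M_0$ and let $\rho\to\infty$ with $\ln\lambda=o(\ln\rho)$. Then the optimal noise figure is $\rho^{1/2+o(1)}$, with or without feedback. A receiver with $B/\rho$ exact adaptive linear measurements has worst-case noise figure of order at least $\rho$~\cite{ACD}.
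\item \emph{Dynamic range is paid for in bits.} In the two nontrivial branches, $D$ enters only through $M_0$, which is linear in $\ln D$. This is necessary up to the factor $\lambda$. For a fixed seed there are fewer than $2^{M+1}$ estimates. Balls of squared radius $WD\,2^{-(M+2)/W}$ around them cover at most half the volume of the signals with a fixed support. Hence $M\ge W\log_2(D/(8\NF))$.
\end{itemize}

The case $W=1$ gives the tradeoff between time and memory for a classical detection problem.

\begin{cor}
Consider deciding between noise alone and noise plus one tone of per-sample SNR $s\le1$ at an unknown frequency $k/B$, with both error probabilities at most $1/3$. Every detector with $p$ passes and $S$ bits of memory, $1\le pS\le B$, satisfies
$$pSB\,\ln\frac{2B}{pS}\ge10^{-6}s^{-2}.$$
Conversely, one pass suffices if $C\ln^6B\le S\le B$ and $SB\ge Cs^{-2}\ln^{12}B$.
\end{cor}

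\begin{proof}
Here $\mu^2=sB$ and $M=1$. If $\mu^2\le10^{-3}\sqrt{\rho/\ln(2\rho)}$ with $\rho=B/(pS)$, then~\eqref{eq:fifth} holds for every seed. A successful detector needs average total variation at least $1/3$, which gives the first claim.

For the second, apply Theorem~\ref{thm:fast} with $W=1$, $D=B$, and $K$ of order $S/b^6$. Then $\NF\le\mu^2/12$. The sensor holds its whole message at the last step, so it can compute $\widehat\alpha$ and test whether $\norm{\widehat\alpha}>\mu/2$. Markov's inequality bounds each error probability by $1/3$.
\end{proof}

Up to logarithms, this interpolates between the energy detector, which needs $s^{-2}$ samples and almost no memory, and the periodogram, which needs $s^{-1}$ samples and stores them all.

\section{Conclusions, Limitations, and Directions for Future Work}
\label{sec:conc}

The results can be summarized as follows.
\begin{itemize}
\item Every receiver with a small memory and a slow link suffers noise folding, even if it is nonlinear.
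\item Up to logarithms, the loss is the smaller of $3$dB per octave of data rate and $1.5$dB per octave of memory.
\item A large dynamic range need not increase this loss.
\end{itemize}

The theorems identify slopes. Their constants and logarithmic factors are too large to predict the noise figure of a particular device, and we have not run simulations. The model also does not charge for the speed of the operations inside the sensor, so we make no claim about power consumption.

Two mathematical questions remain. The first is the exact power of the logarithm. The second concerns open-loop receivers with $S<M_0$. The lower bound covers them, but our matching construction in that range uses feedback, and we do not know whether it must.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Split time into $T$ consecutive blocks of length at most $2B/T$. Let $\xi_i$ be the restriction of $\sqrt2(z-\Psi\alpha)$ to block $i$, viewed as a real vector. Without the added tone, the $\xi_i$ are independent standard Gaussian vectors. All expectations below refer to this law unless stated otherwise.

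Tone $k$ shifts $\xi_i$ by the restriction $v_{ik}$ of $\sqrt2\mu\Psi e_k$. Since $\Psi$ is unitary and its entries have modulus $B^{-1/2}$,
\begin{equation}\label{eq:v}
\eta_i^2:=\norm{v_{ik}}^2\le\frac{4\mu^2}T\le\frac1{25},\qquad\sum_k\ip\xi{v_{ik}}^2\le2\mu^2\norm\xi^2\quad\text{for all }\xi .
\end{equation}

\emph{Step 1: clipping.} The likelihood ratio of block $i$ is $\ell_{ik}=\exp(\ip{\xi_i}{v_{ik}}-\eta_i^2/2)$. Let $\chi_{ik}$ be $\ell_{ik}$ clipped to $[3/4,5/4]$, and put $f_{ik}=1+\chi_{ik}-\E\chi_{ik}$. Then $f_{ik}\ge1/2$ and $\E f_{ik}=1$, so $f_{ik}$ is a probability density relative to the Gaussian law.

The variable $\ln\ell_{ik}$ is Gaussian with variance $\eta_i^2$. Its mean is $-\eta_i^2/2$ without the tone and $\eta_i^2/2$ with it. Both $\ln(5/4)$ and $\ln(4/3)$ exceed $1/5+\eta_i^2/2$. Therefore
$$\tfrac12\E|\ell_{ik}-f_{ik}|\le\E|\ell_{ik}-\chi_{ik}|\le\E\big(\ell_{ik}1\{\ell_{ik}>\tfrac54\}\big)+\Prob(\ell_{ik}<\tfrac34)\le e^{-1/(50\eta_i^2)}.$$
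It follows that replacing the input density $\prod_i\ell_{ik}$ by $\prod_if_{ik}$ costs at most $Te^{-T/(200\mu^2)}$ in total variation.

\emph{Step 2: one block.} The exponential function clipped to $[3/4,5/4]$ is $5/4$-Lipschitz. By~\eqref{eq:v}, the centered vector $F_i=(f_{ik}-1)_k$ is a $\kappa$-Lipschitz function of $\xi_i$, with $\kappa^2=25\mu^2/8$. Let $A$ be an event of positive probability and $u$ a unit vector. Jensen's inequality and (F1) give
$$\Prob(A)\exp\big(s\ip u{\E(F_i\mid A)}\big)\le e^{s^2\kappa^2/2}.$$
Optimizing over $u$ and $s$ yields
\begin{equation}\label{eq:level}
\norm{\E(F_i\mid A)}^2\le2\kappa^2\ln(1/\Prob(A)).
\end{equation}

\emph{Step 3: all blocks.} For each of the $pT$ visits to a block, record the state at the end of the visit and the string appended during it. Call this list the transcript $\sigma$; it determines the message. A string of length $m$ has a prefix encoding of length $2m+1$. Hence the entropy of $\sigma$ is at most $2(M+pTS)\ln2$ nats.

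Whether a visit is consistent with a given transcript depends only on the samples in the visited block. Thus the inputs that produce $\sigma$ form a product set $A_1(\sigma)\times\cdots\times A_T(\sigma)$. Let $R_*$ be the law of $\sigma$ without the tone, and let $R_k$ be its law under the density $\prod_if_{ik}$. Then
$$R_*(\sigma)=\prod_i\Prob(A_i(\sigma)),\qquad\frac{R_k(\sigma)}{R_*(\sigma)}=\prod_ir_{ik}(\sigma),\qquad r_{ik}(\sigma)=\E(f_{ik}\mid A_i(\sigma)).$$
By independence of the blocks, $r_{ik}=\E(f_{ik}\mid\sigma)$. So $\E r_{ik}=1$ and $r_{ik}\ge1/2$. Since $r-1-\ln r\le(r-1)^2$ for $r\ge1/2$, the Kullback--Leibler divergences satisfy
\begin{align*}
\sum_k\KL(R_*\|R_k)&=\sum_{i,k}\E(r_{ik}-1-\ln r_{ik})\le\E\sum_i\sum_k(r_{ik}-1)^2\\
&\le2\kappa^2\,\E\ln\frac1{R_*(\sigma)}\le10\mu^2(M+pTS),
\end{align*}
where the second line uses~\eqref{eq:level}. Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and Jensen's inequality give the first term of~\eqref{eq:tv}. Step 1 gives the second.
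\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:report}]
At a report, the candidates with $|\ip h{g_i}-y_i|\le\tau$ carry at most half of the weight. Indeed, either no disc of radius $\tau$ centered in $\G$ carries a majority, or the disc around $\bar y_i$ does and is disjoint from the disc around $y_i$. Each report therefore multiplies the total weight by at most $3/4$.

The weight of $h$ is halved at most $Z(h)$ times. So the number $R$ of reports satisfies $2^{-Z(h)}\le|\cC|(3/4)^R$, and $R\le4H$.

Encode each index by its distance $m$ from the preceding reported index, using at most $2\log_2m+1$ bits. These distances sum to at most $N$. By concavity, and since $R\ln(2+N/R)$ increases with $R$, the cost is $O(H\ln(2+N/H))$.

For the values, let $q$ be the probability distribution on $\G$ proportional to $(1+|u|^2)^{-2}$, and let $[\cdot]$ denote rounding to $\G$. Candidate $h'$ assigns probability $q(y_i-[\ip{h'}{g_i}])$ to a reported value. Start from the uniform prior on $\cC$, update it by Bayes' rule at the reports, and use a Shannon code for the predictive distribution. The predictive probabilities multiply to at least $|\cC|^{-1}\prod q(y_i-[\ip h{g_i}])$. The total cost is therefore at most
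$$R+\log_2|\cC|+\sum_{\text{reported }i}\log_2\frac1{q(y_i-[\ip h{g_i}])}\lesssim\ln|\cC|+R\ln\tau+Z(h).$$
Adding the two costs proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
We use $Q\ge8$ and $B\le WQ/4$. Summing the hypothesis over an orthonormal basis of vectors $v$ gives $N\le2QB\le WQ^2/2$. Write $\widetilde z-h^*=n+e$, where $\norm e^2\le4B\delta^2\le WQ^{-5}$. Put $\tau_0=\sqrt{6\lambda_K}=\tau-4$. Then
$$Z(h^*)\le2\sum_i|\ip e{g_i}|^2+2Y\le4WQ^{-4}+2Y,\qquad Y=\sum_i\big(|\ip n{g_i}|^2-\tau_0^2\big)_+.$$
Each $|\ip n{g_i}|^2$ is exponential with mean one, so $\E Y=NQ^{-6}$. Thus $\E Z(h^*)\le5WQ^{-4}\le WQ^{-2}$.

For the standard basis the terms of $Y$ are independent, and $\E e^{Y/2}=(1+Q^{-6})^B\le e^W$. Hence $\Prob(Y>2W+2\ln D)\le1/D$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Write $c_I(\nu)=\ip d{g_{I,\nu}}$. For $k\in\mathrm{supp}(\beta)$, let $\nu(k)$ be the point of $V$ nearest to $k/B$, with ties rounded up. Let $\Omega$ be the set of these points, so that $|\Omega|\le2W$. We first show that
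\begin{equation}\label{eq:half}
\sum_{|J|=L}\sum_{\nu\in\Omega}|c_J(\nu)|^2\ge\tfrac12\norm d^2 .
\end{equation}

Put $T=B/L$ and $J_0=\{0,\ldots,L-1\}$. Decompose $d=\sum_{r=0}^{T-1}d_r$, where $d_r$ contains the frequencies $k\equiv r\pmod T$. Since $d_r[t+L]=e^{2\pi\ii r/T}d_r[t]$, the cross terms cancel when we sum over the $T$ intervals $J$:
$$\sum_{|J|=L}|c_J(\nu)|^2=T\sum_r|\ip{d_r}{g_{J_0,\nu}}|^2 .$$

Fix $r$. The offset $\epsilon=k/B-\nu(k)$, taken modulo one, is the same for all frequencies of $d_r$, and $|\epsilon|\le1/(4L)$. The corresponding points $\nu(k)$ are distinct and differ by multiples of $1/L$, so the vectors $g_{J_0,\nu(k)}$ are orthonormal. On $J_0$ we have $d_r[t]=e^{2\pi\ii\epsilon t}v[t]$, with $v$ in their span and $\norm v^2=\norm{d_r}^2/T$. The phases $2\pi\epsilon t$ lie in an arc of length $\pi/2$, so
$$|\ip{d_r}v|=\Big|\sum_{t\in J_0}e^{2\pi\ii\epsilon t}|v[t]|^2\Big|\ge\norm v^2/\sqrt2 .$$
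The projection of $d_r$ onto that span therefore has squared norm at least $\norm{d_r}^2/(2T)$. Summing over $r$ proves~\eqref{eq:half}.

Since $|u|^2\le\phi(u)+\theta^2$, it follows that
\begin{equation}\label{eq:top}
\tfrac12\norm d^2\le2W\theta^2\frac BL+\sum_{|J|=L}\sum_{\nu\in V}\phi(c_J(\nu)).
\end{equation}
If $I'$ and $I''$ are the halves of $I$, then $c_I=(c_{I'}+c_{I''})/\sqrt2$, and so $|c_I|^2\le|c_{I'}|^2+|c_{I''}|^2$. Consequently
$$\phi(c_I)\le\phi(c_{I'})+\phi(c_{I''})+2\theta^21\{|c_I|>\theta\}.$$
Applying this repeatedly in~\eqref{eq:top}, from length $L$ down to length $K$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
We use two properties of the filters~\cite{Daub}. First, the map $u\mapsto(u_0,u_1)$ in~\eqref{eq:filter} is unitary from $\ell_2(\mathbb Z)$ onto $\ell_2(\mathbb Z)^2$. Second, their frequency responses satisfy $|\widehat h_0|^2+|\widehat h_1|^2=2$ and
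$$\tfrac12|\widehat h_0(\nu)|^2=\cos^{2A}(\pi\nu)\sum_{k<A}\binom{A-1+k}k\sin^{2k}(\pi\nu)=\Prob\big(\mathrm{Bin}(2A-1,\sin^2\pi\nu)<A\big).$$
Call $\nu$ \emph{ambiguous} if it is within $1/(4b)$ of $\pm1/4$ modulo one. For other $\nu$ we have $|\sin^2\pi\nu-1/2|\ge1/(2b)$. By Hoeffding's inequality, one of the two squared gains is then at most $2e^{-A/(2b^2)}\le2^{-10b}$.

\emph{Occupied nodes.} The \emph{ideal stream} of a node is the input it would receive if all nodes were always open. At depth $j$ it has at most $B/2^j$ samples. The actual input is always an interval of the ideal stream. Given the $\omega_j$, the noise in an ideal stream is white Gaussian with unit variance.

A tone remains a pure tone in every ideal stream, with frequencies $\nu_{j+1}=2(\nu_j+\omega_j)$. Say that it \emph{reaches} a node if all of its squared gains along the path to that node exceed $2^{-10b}$. The numbers $\nu_j+\omega_j$ are independent and uniform modulo one, so each is ambiguous with probability $1/b$. The number of nodes reached at successive depths can increase only at an ambiguous step, and then at most doubles. Its expectation at any depth is therefore at most $(1+1/b)^b\le e$.

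Call a node \emph{occupied} if some tone of $x$ reaches it. The expected number of occupied nodes in a tree is at most $3Wb$. By Markov's inequality and independence, except with probability $2^{-b}\le1/D$, some tree has at most $6Wb$ of them. All squared gains are at most $2$. So the signal energy in an unoccupied ideal stream is at most $\norm\alpha_1^22^{-10b}\le W^2D\,2^{-10b}$. These energies sum to at most one over a tree.

\emph{The detectors.} Consider $m\le B/K$ consecutive samples of an ideal stream, with signal energy $E$. The Gaussian and chi-square tail bounds show that, with probability at least $1-4e^{-t}$,
$$\Big|\sum(|u|^2-1)-E\Big|\le2\sqrt{Et}+\sqrt{2mt}+t\le E/2+\sqrt{2mt}+3t .$$
There are at most $2bB^2$ such intervals in all the trees. Take $t=10b$. Except with probability $O(1/D)$, all these deviations are at most $E/2+\Theta-1$, and $\norm n^2\le BD$.

On this event all samples have modulus $2^{O(b)}$. There are at most $b$ filter stages, and each is a contraction in $\ell_2$. Words of $O(b)$ bits therefore keep every computed statistic within one of its exact value. They also keep the reconstructed waveform within distance one of the exact reconstruction for the same opening times.

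It follows that an unoccupied detector never opens, since its statistic is at most $3/2+\Theta\le2\Theta$. So a tree with at most $6Wb$ occupied nodes does not abort. The samples discarded by any detector satisfy $E/2-\Theta\le2\Theta$, that is, $E\le6\Theta$. The squared error is always at most $4WD$, so the exceptional events contribute $O(W)$ to its expectation.

\emph{Reconstruction.} Fix the opening times of the transmitted tree. Each discarded sample is the inner product of $z$ with a vector, and these vectors are orthonormal. To see this, argue upward from the leaves. At any node, the filter rows that feed the children are orthonormal and are supported on the passed interval, which is disjoint from the discarded one.

Let $P$ be the orthogonal projection onto the span of these vectors. By unitarity, the center reconstructs
$$(I-P)z=x-Px+(I-P)n .$$
Here $\norm{Px}^2$ is the total discarded signal energy. Outside the exceptional events it is at most $1$ plus $6\Theta$ times the number of occupied nodes in all $b$ trees. The expectation of this bound is $O(\Theta Wb^2)$.

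Given the seed, $P$ is determined by the index of a tree and at most $6Wb$ pairs consisting of a node and an opening time. There are thus $e^{O(Wb^2)}$ possible pairs $(P,\Lambda)$ with $|\Lambda|\le2W$. For each fixed pair, $Y=\norm{(\Psi^*(I-P)n)|_\Lambda}^2$ is the squared norm of a complex Gaussian vector with covariance at most the identity. Hence $\E e^{Y/2}\le2^{2W}$, and so $\E\max Y\lesssim Wb^2$. By (F3),
$$\E\norm{\widehat\alpha-\alpha}^2\lesssim\Theta Wb^2+Wb^2\lesssim Wb^3\sqrt{B/K}.$$

\emph{Resources.} In each of the $b$ trees, $O(K+Wb)$ nodes receive input. Each holds $O(A)$ words of $O(b)$ bits for its delay line, edge coefficients, and detector. This gives $S,M\lesssim Kb^6$. Each level of a tree handles at most $B$ samples at $O(A)$ operations per sample, and each open node spends $O(A^2)$ operations on its edges. The center performs the adjoint operations and one fast Fourier transform. The total is $Bb^{O(1)}$.
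\end{proof}

\end{document}
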